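# Local Differential Privacy and SPARQL: Private Protocols Match Link Traversal on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential privacy schema assigns each triple of an RDF graph to an individual. We ask what can be learned when no endpoint is trusted and all individuals keep their own triples. We consider pure local differential privacy with constant $\epsilon$, graphs of bounded degree over a fixed finite vocabulary, and queries that have bounded sensitivity and ignore the names of individuals. For every such query we determine the least error, as a fraction of the number $n$ of individuals, that $r$-round protocols attain with probability tending to one. It does not depend on $\epsilon$. It equals the error of a non-private crawler that starts at a constant number of random individuals and follows links to depth $r$. If traversals always end by depth $h$, as under a non-recursive schema, unlimited interaction gives the same constant as $h$ rounds. For connected SPARQL counting queries that fit the degree bounds, ownership of the predicates decides between error $O(\sqrt n)$ and error $\Omega(n)$ under unlimited interaction.

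**Keywords:** Local Differential Privacy, SPARQL, link traversal, property testing

## 1. Introduction

A promise of privacy has to say who is trusted. In the usual form of differential privacy, a curator sees all the data and perturbs the answers. The Web of Data has no such curator. Each party keeps a description of itself, and the descriptions refer to one another.

Buil-Aranda, Lobo and Olmedo [1] brought differential privacy to SPARQL through the *dp-schema*, which cuts an RDF graph into stars, one per protected entity. They found that queries inside one star are accurate and that joins between stars are costly. They also observed that protection is unaffected by whether a predicate such as `employs` goes into the star of the company or that of the employee.

A dp-schema also tells us how to distribute the graph: give every individual its star. This leads to *local* differential privacy (LDP) [2], with the feature that a link may be known to only one of its endpoints. Which queries can then be answered, and how accurately?

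In this paper we answer this question up to $o(n)$ error, for constant $\epsilon$ and bounded-degree graphs over a finite vocabulary. The *$r$-view* of an individual is what a crawler collects by starting there and retrieving stars to depth $r$. Let $f$ be a query that has bounded sensitivity and is invariant under renaming. Let $\omega_r(f)$ be, asymptotically, half the largest gap in $f/n$ between two graphs with the same number of $r$-views of each kind. We prove the following.

* The optimal error of $r$-round protocols, with failure probability tending to zero, is exactly $\omega_r(f)$ per individual (Theorem 2). This is also the error of a crawler that samples a constant number of $r$-views.
* If traversals end by depth $h$, the optimal error of *fully interactive* protocols is exactly $\omega_h(f)$ (Theorem 2).
* A connected pattern that fits the degree bounds can be counted with sublinear error if and only if one of its variables reaches all of it by link traversal. For `DISTINCT`, with a minimal pattern and room for two copies of it, that variable must be the counted one (Theorem 3).

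The lower bounds come from one statement (Theorem 1). Take two graphs with the same $r$-view counts, rename them at random, and leave a constant fraction of the identifiers unused. Then no $r$-round protocol tells them apart with probability close to one, and neither does any other protocol if traversals end by depth $r$. The graphs are otherwise arbitrary. They may be connected, and they may use 99% of the identifiers.

Section 2 recalls local differential privacy. Section 3 introduces ownership and views, and Section 4 the queries. Section 5 proves the characterization and Section 6 applies it. We discuss related work in Section 7 and conclude in Section 8.

## 2. Preliminaries about Local Differential Privacy

### 2.1. Definition

Individual $j\in[n]$ has an input $x_j$ from a finite set that contains a distinguished input $\emptyset$. A *protocol* builds a public board in finitely many steps. At each step the board determines a speaker. The speaker posts a message from a finite set, drawn from a distribution that depends on its input and on the board. Public coins are allowed, and the output is computed from the coins and the final board.

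**Definition 1.** A protocol is *$\epsilon$-LDP* if, for every value of the public coins, every final board $y$ and all input vectors $x,x'$ that differ in one coordinate, $\Pr[y\mid x]\le e^\epsilon\Pr[y\mid x']$. It has *$r$ rounds* if the individuals speak $r$ times in the order $1,\dots,n$, and each message depends on the board only through earlier rounds.

Without a bound on rounds, this is the fully interactive model [3].

Fix the coins and a partial board $y$ that can occur. For each message of $j$ in $y$, divide its probability on input $x$ by its probability on input $\emptyset$. Let $\lambda_j(x)$ be the product of these ratios. Then

$$\Pr[y\mid x_1,\dots,x_n]=\Pr[y\mid\emptyset,\dots,\emptyset]\prod_j\lambda_j(x_j),\qquad e^{-\epsilon}\le\lambda_j\le e^{\epsilon}.\tag{1}$$

The bounds follow by summing Definition 1 over the completions of $y$. In particular, the ratio for a single message lies in $[e^{-2\epsilon},e^{2\epsilon}]$.

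### 2.2. Probabilistic tools

We use the chain rule for the relative entropy $\mathrm{KL}$, the bound $\mathrm{KL}\le\chi^2$, the inequalities of Pinsker and Doob, and the variational inequality

$$\mathbb E_Q Z\le \mathrm{KL}(Q\|P)+\ln\mathbb E_P e^Z.\tag{2}$$

The next lemma combines arguments of Azuma [4] and Hoeffding [5].

**Lemma 1.** *Let $X_\sigma\in[-b,b]$ be random variables indexed by the $k$-tuples of distinct elements of a set $A$, and let $u=\lfloor|A|/k\rfloor\ge1$. Suppose that $\mathbb E\prod_{\sigma\in M}X_\sigma=0$ for every nonempty family $M$ of pairwise disjoint tuples. Then the average $\bar X$ of all the $X_\sigma$ satisfies $\mathbb E\exp(u\bar X^2/4b^2)\le2$.*

*Proof.* Multiply the inequalities $e^{tX_\sigma}\le\cosh(tb)+(X_\sigma/b)\sinh(tb)$ over $u$ disjoint tuples and take expectations. It follows that the mean $X'$ of these $u$ variables has $\mathbb Ee^{tX'}\le e^{t^2b^2/2u}$. Since $\bar X$ is an average of such means, it obeys the same bound by convexity. Put $t=g\sqrt{u/2}/b$ and integrate over a standard Gaussian $g$. ∎

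**Lemma 2.** *Let $b$ be a function on the $k$-tuples of distinct elements of $[n]$ with $\sum b(\sigma)^2\le n^k$, and let $F(A)=n^{-k}\sum_{\sigma\subseteq A}b(\sigma)$. For a uniformly random $A\subseteq[n]$, we have $\mathbb E\exp(cn(F-\mathbb EF)^2)\le2$, where $c>0$ depends only on $k$.*

*Proof.* Write $F$ as a polynomial in the $\pm1$ membership variables. By Cauchy–Schwarz, $|F|\le1$ and the homogeneous part $F_d$ of degree $d$ has $\|F_d\|_2=O(n^{-d/2})$. Bonami's inequality [6, Theorem 9.21] states that $\|F_d\|_p\le(p-1)^{d/2}\|F_d\|_2$ for $p\ge2$. Hence $\|F-\mathbb EF\|_p=O(\sqrt{p/n})$ for $2\le p\le n$. For $p>n$ this follows from $|F|\le1$. Expanding the exponential gives the claim. ∎

## 3. Toward Local Differential Privacy over RDF Graphs

### 3.1. Ownership

Fix a finite vocabulary of predicates and public values. A *graph* is a finite set of triples. An *attribute* $(u,p,a)$ relates an individual to a public value, and a *link* $(u,p,v)$ relates two individuals. Identifiers of individuals are opaque and carry no public information.

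**Definition 2** (Ownership). An *ownership schema* declares, for each link predicate, whether its triples are held by the subject, by the object, or by both. Attributes are held by their subject. The *star* $x_u$ is the set of triples held by $u$.

A dp-schema [1] gives each triple to the center of its star. Allowing two holders costs nothing in the proofs.

Throughout, $\mathcal G$ is a class of graphs that contains the empty graph, is closed under renaming and disjoint union, and has *degree* at most $\Delta$. This means that no individual occurs in more than $\Delta$ triples. Thus we bound the multiplicities, as [1] does, and also the popularity of individuals. Public values may be arbitrarily popular.

We write $\mathcal G_n$ for the graphs of $\mathcal G$ whose individuals lie in $[n]$. The input of $j$ is its star, and its possible inputs are its stars in graphs of $\mathcal G_n$.

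**Example 3.1.** Let $\mathcal G$ consist of the symmetric graphs of bounded degree over one subject-held predicate. Stars are then adjacency lists, as in the usual local model for undirected graphs [7, 8]. Protecting one entry of a list and protecting the whole list differ by a constant factor in $\epsilon$, so our results cover both.

### 3.2. Views

Draw an *arrow* from $u$ to $v$ if $v$ occurs in $x_u$, and let $\operatorname{dist}$ be the directed distance along arrows.

**Definition 3** (View). For $r\ge1$, the *$r$-view* of $u$ is the union of the stars $x_w$ with $\operatorname{dist}(u,w)\le r-1$, rooted at $u$. The vector $\operatorname{hist}_r(G)$ gives, for each isomorphism type of nonempty rooted view, the number of individuals whose $r$-view has that type.

The individuals of the view, including the root, form the set $V_u=\{w:\operatorname{dist}(u,w)\le r\}$. There are finitely many types, and $\operatorname{hist}_r$ is additive over disjoint unions.

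**Definition 4** (Height). A graph has *height at most $r$* if the $(r+1)$-view of every individual equals its $r$-view.

In that case no arrow leaves $V_u$, and the $r$-view contains the stars of all members of $V_u$. If each individual has one entity type and the arrows between types form no directed cycle, the height is at most the number of types.

**Example 3.2.** In the running example of [1], companies point to people and cities, people point to cities and societies, and cities hold only attributes. These graphs have height at most 3. No view of a person reveals an employer.

## 4. Queries

### 4.1. Supported queries

A *query* is a function $f:\mathcal G\to\mathbb R$ that is invariant under renaming. It has *bounded sensitivity* if $|f(G)-f(H)|\le \mathrm{GS}_f\,|G\triangle H|$ for a constant $\mathrm{GS}_f$. Examples are `COUNT` and `COUNT DISTINCT` over connected patterns, the size of a maximum matching or cut, and the maximum of two such queries. A trusted curator answers each of them with error $O(1/\epsilon)$.

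**Definition 5.** $\operatorname{err}_r(f,\epsilon)$ is the infimum of the $\gamma$ for which there are $r$-round $\epsilon$-LDP protocols, one for each $n$, with

$$\max_{G\in\mathcal G_n}\Pr\big[\,|\text{output}-f(G)|>\gamma n\,\big]\to0 .$$

We define $\operatorname{err}_\infty(f,\epsilon)$ in the same way for fully interactive protocols. Finally,

$$\omega_r(f)=\limsup_{n\to\infty}\frac1{2n}\max\big\{|f(G)-f(H)|:G,H\in\mathcal G_n,\ \operatorname{hist}_r(G)=\operatorname{hist}_r(H)\big\}.$$

### 4.2. Evaluation from views

The definition of $\omega_r$ involves equal histograms. Approximate histograms turn out to be just as informative.

**Lemma 3.** *Let $f$ have bounded sensitivity and let $\gamma>\omega_r(f)$. There is $\delta>0$ such that, for large $n$ and $G\in\mathcal G_n$, any vector within $\ell_1$-distance $\delta n$ of $\operatorname{hist}_r(G)$ determines $f(G)$ up to $\gamma n$.*

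*Proof.* The histograms generate a lattice of finite rank. Fix a basis. By additivity, each basis vector is the difference of the histograms of two fixed graphs.

Let $G,H\in\mathcal G_n$ both have histograms within $\delta n$ of the given vector. The coordinates of $\operatorname{hist}_r(G)-\operatorname{hist}_r(H)$ in the basis are integers of size $O(\delta n)$. So adding $O(\delta n)$ disjoint copies of the fixed graphs to $G$ and $H$ makes their histograms equal. This changes $f$ and the number of individuals by $O(\delta n)$. Hence

$$|f(G)-f(H)|\le(2\omega_r(f)+O(\delta)+o(1))\,n\le2\gamma n$$

for small $\delta$ and large $n$. Output the midpoint of the range of $f$ over all these graphs. ∎

An *$r$-crawler* knows $n$ and sees the types of the $r$-views of some independent, uniformly random individuals. By Lemma 3, a constant number of samples gives any error $\gamma n$ with $\gamma>\omega_r(f)$, at any fixed confidence. No number of samples separates two graphs with equal histograms. Thus $\omega_r(f)$ is the optimal error of $r$-crawlers.

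## 5. The Exact Error of Local Differential Privacy

### 5.1. Estimating views

Individuals can pass noisy summaries backwards along arrows. Public random colors let them recognize when two paths lead to the same individual.

**Lemma 4.** *For all $r$ and $\epsilon>0$, some $r$-round $\epsilon$-LDP protocol gives an unbiased estimate of $\operatorname{hist}_r(G)$ with mean squared error $O(n)$ for every $G\in\mathcal G_n$.*

*Proof.* Let $s$ bound the number of individuals in an $r$-view. Give each individual an independent, uniform public color from $[2s^2]$. Let $\theta_0(j)$ be the color of $j$. Let $\theta_t(j)$ be the isomorphism type of the star of $j$, with $j$ tagged by its color and every other individual $j'$ tagged by $\theta_{t-1}(j')$. Each $\theta_t$ has finitely many possible values.

For each word $\alpha\in[\Delta]^{r-t}$, individual $j$ posts in round $t$ a bounded vector $Y_{j,\alpha}$. Given the colors, its mean will be the indicator vector of $\theta_t(j)$. For $t=0$ we use the indicator vectors themselves, which are public.

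Let $j_1,\dots,j_d$ be the other individuals in $x_j$. The indicator of $\theta_t(j)$ is a multilinear function, known to $j$, of the indicators of $\theta_{t-1}(j_1),\dots,\theta_{t-1}(j_d)$. Individual $j$ evaluates this function at $Y_{j_1,\alpha1},\dots,Y_{j_d,\alpha d}$. Each entry $u$ of the result is bounded by a constant, whatever the star and the board. It is posted as $\pm b_t$ with probabilities $(1\pm u/b_t)/2$.

Every individual posts a constant number of entries, so sufficiently large constants $b_1,b_2,\dots$ ensure $\epsilon$-LDP. The vector $Y_{j,\alpha}$ uses only private coins attached to words that extend $\alpha$. The $d$ arguments are therefore independent given the colors, and the means are correct by induction.

The colored $r$-view of $j$ determines $\theta_r(j)$. Conversely, if its colors are distinct, $\theta_r(j)$ determines the type of the view, since colors can serve as names. Fix such a decoding map. Let $M$ be the matrix whose column for each view type is the distribution of the decoded type. Its diagonal entries are at least $3/4$, so it is invertible.

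Apply the decoding map linearly, and then $M^{-1}$, to the sum of the vectors posted in round $r$. The result is unbiased. It is a sum of $n$ bounded terms, each independent of all but $O(1)$ others. ∎

### 5.2. Simulating a protocol from views

We now show that a protocol learns essentially nothing else. Fix $r$, $\epsilon$ and $\eta\in(0,1)$. Below, $c,C>0$ denote constants that depend only on these parameters, on $\Delta$ and on the vocabulary, and $n$ is large.

Let $G\in\mathcal G$ be a graph on a set $V$ of $m\le(1-\eta)n$ *positions*, some of which may be isolated. Fix an $\epsilon$-LDP protocol and its public coins. We treat two cases together.

* **Case R.** The protocol has $r$ rounds.
* **Case H.** The protocol is fully interactive, and $G$ has height at most $r$.

The idea is to reveal a random half of the unused identifiers to a simulator, but not to the protocol. These identifiers serve as a reference sample. With it, the simulator predicts each message from the board and the view histogram, up to an error of order $n^{-1/2}$. The squares of these errors add up to a constant.

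**The true process $P$.** Choose a uniformly random injection $\pi:V\to[n]$ and run the protocol on $\pi G$. Identifiers outside $\pi(V)$ are *free* and have empty stars. Put $N=(n-m)/2$. Choose $K$ uniformly among the sets of at most $N$ free identifiers, and let $S$ consist of the other free identifiers. Then $|S|\ge N\ge\eta n/2$, and the law of $K$ depends only on $m$ and $n$.

Consider step $\ell$, with current board $y$ and speaker $i$. For an injection $\sigma$ of positions into $[n]$, put $L_w(\sigma)=\lambda_{\sigma(w)}(\sigma x_w)$. By (1),

$$\Pr[\pi\mid K,y]\ \propto\ \prod_{w\in V}L_w(\pi)\qquad\text{over injections }\pi:V\to[n]\setminus K.\tag{3}$$

In Case R, let $t$ be the current round and factor $L_w=\prod_{s\le t}L_{w,s}$ by rounds. A message not yet sent contributes the factor 1.

Let $\rho(z)$ be the probability that $i$ posts $z$ on the empty star, and $\rho(z)\psi_z(x)$ the probability that it does so on star $x$.

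**The simulator $Q$.** For each position $v$ define

$$M_v=\prod_{(w,s):\ \operatorname{dist}(v,w)\le t-s}L_{w,s}\quad\text{(Case R)},\qquad M_v=\prod_{w\in V_v}L_w\quad\text{(Case H)}.$$

In both cases $M_v$ involves only stars in the $r$-view of $v$. For a function $\varphi$ on the stars of $i$ and a set $A$ of identifiers, let

$$\beta_v(\varphi;A)=N^{-(|V_v|-1)}\sum_\sigma\varphi(\sigma x_v)M_v(\sigma),\qquad \beta(\varphi)=\frac1N\sum_{v\in V}\beta_v(\varphi;K).$$

The first sum is over injections of $V_v$ that send $v$ to $i$ and all other positions into $A$.

The process $Q$ draws $K$ with the same law as $P$ and then generates the board. A speaker in $K$ posts $z$ with probability $\rho(z)$. Any other speaker posts $z$ with probability $\rho(z)q(z)$, where

$$q(z)=\frac{1+\beta(\psi_z)}{1+\beta(1)} .$$

This is a distribution because $\sum_z\rho(z)\psi_z=1$. The processes $P$ and $Q$ have the same support. Moreover, *$Q$ depends on $G$ only through $m$ and $\operatorname{hist}_r(G)$.*

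**A clock.** A fully interactive protocol may spend its privacy budget in arbitrarily small pieces, so we measure time by information. Let $\nu_i$ choose uniformly an isomorphism type of star, possibly the empty one, and then a uniformly random star of $i$ of that type. Put

$$a_z=e^{2\epsilon}\quad\text{(Case R)},\qquad a_z=\big(\mathbb E_{x\sim\nu_i}(\psi_z(x)-1)^2\big)^{1/2}\quad\text{(Case H)}.$$

The *duration* of the step is $\sum_z\rho(z)a_z^2\le C$. Let $\tau(i)$ be the total duration of the steps of $i$.

**Lemma 5.** *There is a constant $\Lambda$ such that, on every input vector, $\mathbb E\,\tau(i)^2\le C$ for all $i$ and $\Pr[\sum_i\tau(i)\ge\Lambda n]\le e^{-n}$.*

*Proof.* In Case R, $\tau(i)=re^{4\epsilon}$. In Case H, let $x$ be the input vector and let $x'$ agree with it outside a set $I$. Let $d_\ell(x,x')$ be the squared Hellinger distance between the two laws of the message at step $\ell$, normalized to lie in $[0,1]$. On input $x$, the process

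$$\sqrt{\Pr[y\mid x']/\Pr[y\mid x]}\ \prod_{\text{steps }\ell\text{ in }y}(1-d_\ell)^{-1}$$

is a martingale of mean 1. By (1), $\mathbb E\exp(\sum_\ell d_\ell)\le e^{\epsilon|I|/2}$.

Now draw $x'_i\sim\nu_i$ for each $i\in I$. Since $\psi_z$ is bounded, $\sum_z\rho(z)(\psi_z(x'_i)-1)^2$ is at most $C$ times the squared Hellinger distance between the messages on $x'_i$ and on $\emptyset$. Apply the triangle inequality through $x_i$, and use $\nu_i(\emptyset)\ge c$. This bounds the duration of a step of any $i\in I$ by $C\,\mathbb E_{x'}d_\ell(x,x')$.

Jensen's inequality gives $\mathbb E\exp(c\sum_{i\in I}\tau(i))\le e^{\epsilon|I|/2}$. Take $I=\{i\}$ and $I=[n]$. ∎

**Negligible quantities.** For a quantity $X$ that depends on $\pi$, $K$, the current board and $z$, let

$$\mu[X]=\frac1n\,\mathbb E_P\sum_\ell\sum_z\rho(z)a_z^2\,X .$$

By Lemma 5, $\mu[1]\le C$. Call $X$ *negligible* if $\mu[\exp(cnX^2)]\le C$. We use three observations.

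1. Anything bounded by $Cn^{-1/2}$ is negligible. Bounded multiples, sums of boundedly many terms, and averages of uniformly negligible quantities are negligible, by convexity.
2. If $X$ is negligible, so is $\mathbb E[X\mid K,y]$. This is Jensen's inequality, since the weights in $\mu$ depend only on the board.
3. Given $\pi$ and the whole board, $K$ is a uniformly random set of free identifiers, conditioned on an event of probability at least $1/2$. So the deviations bounded by Lemma 2 are negligible, for both $K$ and $S$. In particular, $|S|/N-1$ is negligible.

Put $\varphi_z=(\psi_z-1)/a_z$, with $\varphi_z=0$ if $a_z=0$. From now on $\varphi$ is either $\varphi_z$ or the constant 1. In Case R, $|\varphi|\le1$. In both cases

$$\operatorname{avg}_\sigma\ \varphi(\sigma x_v)^2\le C,\tag{4}$$

where $\sigma$ ranges over the injections with $\sigma(v)=i$ into any set of at least $N$ identifiers that contains $i$. It follows that $|\beta_v(\varphi;A)|\le C$ for every $A$.

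The next lemma is the core of the argument. We resample the identifiers in a ball around $v$. Almost all candidates for these identifiers are free, and likelihood ratios of free individuals have mean 1. This lets us erase the factors that connect the view of $v$ to the rest of the graph.

**Lemma 6.** *For every position $v$ there is a negligible $X_v$, with constants independent of $v$, such that whenever $i\notin K$,*

$$\mathbb E\big[\mathbf 1\{\pi(v)=i\}\,\varphi(\pi x_v)\mid K,y\big]=\frac1N\Big(\Pr[i\in S\mid K,y]\;\beta_v(\varphi;K)+X_v\Big).$$

*Proof.* Write $X\approx X'$ if $\mathbf 1\{i\in S\}(X-X')$ is negligible, and abbreviate $\varphi(\sigma x_v)$ to $\varphi$.

**Step 1: resampling.** Let $U$ be the set of positions within distance $2r$ of $v$ when the directions of arrows are ignored. Let $W$ be the product of the $L_w$ such that $w\in U$ or $x_w$ mentions $U$. Then $|U|\le C$ and $1/C\le W\le C$. Injections of $U$ are always extended by $\pi$ outside $U$.

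Condition on $K$, $y$ and the restriction of $\pi$ to $V\setminus U$. This fixes $T=S\cup\pi(U)$. By (3), $\pi|_U$ is an injection into $T$ with probability proportional to $W$. The conditional expectation of $\mathbf 1\{\pi(v)=i\}\varphi$ is therefore $\mathbf 1\{i\in T\}\,\Gamma/N$, where

$$\Gamma=\frac N{|T|}\cdot\frac{\operatorname{avg}_{\sigma:U\to T,\ \sigma(v)=i}\ \varphi W}{\operatorname{avg}_{\sigma:U\to T}\ W}.$$

By (4), $|\Gamma|\le C$. The conditional probability that $i\in\pi(U)$ is at most $C/n$. Hence the left side of the lemma equals

$$\tfrac1N\big(\mathbb E[\mathbf 1\{i\in S\}\Gamma\mid K,y]+O(1/n)\big).$$

By observation 2, it suffices to prove $\Gamma\approx\beta_v(\varphi;K)$.

Let $\langle\cdot\rangle$ be the average over injections $U\to S$, and $\langle\cdot\rangle_i$ the average over those with $\sigma(v)=i$. Only an $O(1/n)$ fraction of the injections in $\Gamma$ meet $T\setminus S$. By (4), Cauchy–Schwarz and observation 3,

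$$\Gamma\approx\langle\varphi W\rangle_i\,/\,\langle W\rangle.$$

**Step 2: erasing factors.** Let $V_{\rm out}=\{w:\operatorname{dist}(V\setminus U,w)\le r\}$. By the choice of $U$, this set is disjoint from $V_v$. Let $M_{\rm out}$ be the product of the following factors of $W$:

* in Case H, the $L_w$ with $w\in V_{\rm out}$;
* in Case R, the $L_{w,s}$ with $\operatorname{dist}(V\setminus U,w)\le t-s$.

It depends only on the identifiers given to $V_{\rm out}$. We claim that

$$\langle\varphi W\rangle_i\approx\langle\varphi M_vM_{\rm out}\rangle_i,\qquad\langle W\rangle\approx\langle M_{\rm out}\rangle.\tag{5}$$

*Case H.* No arrow leaves $V_v\cup V_{\rm out}$. We erase the factors of the other positions one strongly connected component at a time, sources first. When we reach a component $Z$, neither $\varphi$ nor any other remaining factor mentions $Z$.

Put $L_Z=\prod_{w\in Z}L_w$. For an injection $\sigma_0:U\setminus Z\to S$, let $e(\sigma_0)$ be the average of $L_Z-1$ over its extensions to injections $U\to S$. Let $R_i^2$ be the average of $e(\sigma_0)^2$ over the $\sigma_0$ with $\sigma_0(v)=i$. By (4) and Cauchy–Schwarz, erasing $L_Z$ changes the first average in (5) by at most $CR_i$. Note that $R_i$ is defined for every $i\in S$ at every step, whoever is speaking.

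Fix $\pi$, $K$, $i\in S$ and $\sigma_0$. Take several extensions of $\sigma_0$ with pairwise disjoint images of $Z$. These images consist of individuals whose true stars are empty. By (1), the product of the corresponding values of $L_Z$ is the likelihood ratio of the board between a modified input vector and the true one. It is thus a martingale of mean 1.

Expanding the product shows that the variables $L_Z-1$ satisfy the hypothesis of Lemma 1 on the final board. By that lemma and convexity, $\Phi_i=\exp(cnR_i^2)$ has final value with $\mathbb E\,\Phi_i^2\le2$, for small $c$. As a convex function of the martingales $e(\sigma_0)$, the process $\Phi_i$ is a submartingale. Doob's inequality gives $\mathbb E\max_\ell\Phi_i^2\le8$. By Cauchy–Schwarz and Lemma 5,

$$\mu[\mathbf 1\{i\in S\}\Phi_i]\le\frac1n\sum_{i=1}^n\mathbb E\big[\mathbf 1\{i\in S\}\,\tau(i)\max_\ell\Phi_i\big]\le C.$$

So each of the boundedly many erasures is negligible. The second relation in (5) is proved in the same way, keeping only $V_{\rm out}$ and not fixing $\sigma(v)$.

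*Case R.* There are $rn$ steps with constant weights, so it suffices to bound the exponential moment at each fixed step. Let $I_s$ be the set of positions at directed distance at most $t-s$ from $\{v\}\cup(V\setminus U)$. For $s=t,t-1,\dots,1$ in turn, erase

$$L^{(s)}=\prod_{w\in U\setminus I_s}L_{w,s}.$$

The factors that survive are exactly those of $M_vM_{\rm out}$.

At stage $s$, fix the restriction $\sigma_0$ of $\sigma$ to $U\cap I_s$. The surviving factors of later rounds mention only $I_s$, and so does $\varphi$ when $s<t$. They are bounded and come out of the average over extensions of $\sigma_0$. What remains of the change is the average of

$$Y(\sigma)\big(L^{(s)}(\sigma)-1\big).$$

Here $Y$ is the product of all factors of earlier rounds, the surviving factors of round $s$, and, when $s=t$, the function $\varphi$.

Condition on $\pi$, $K$, the board before round $s$, and the round-$s$ messages of the identifiers assigned to $I_s$. When $s=t$, also condition on $z$, whose law $\rho$ depends only on earlier rounds. Now $Y$ is a fixed bounded function. The round-$s$ messages of the other members of $S$ are independent and come from empty stars. So the displayed variables have mean zero, and are independent for extensions whose images of $U\setminus I_s$ are disjoint. Lemma 1 and convexity over $\sigma_0$ show that the change is negligible.

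For the second relation in (5), define $I_s$ from $V\setminus U$ alone.

**Step 3: passing to the reference sample.** The sets $V_v$ and $V_{\rm out}$ are disjoint. Fixing $\sigma$ on $V_v$ therefore changes the average of $M_{\rm out}$ by $O(1/n)$. Since $\langle M_{\rm out}\rangle\ge1/C$, relation (5) and observation 3 give

$$\Gamma\approx\langle\varphi M_v\rangle_i\approx\beta_v(\varphi;S).$$

By (4), $A\mapsto\beta_v(\varphi;A)$ is a bounded multiple of a function covered by Lemma 2, where tuples that are not entirely free get coefficient zero. A uniformly random set of free identifiers has the same law as its complement among them. So $\beta_v(\varphi;S)$ and $\beta_v(\varphi;K)$ differ negligibly from the same mean. ∎

Lemma 6 controls the prediction errors under $P$, whereas we need them under $Q$. We transfer the bound by the relative entropy method of Yau [9], in the manner of Jabin and Wang [10].

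**Lemma 7.** *Stop $P$ and $Q$ as soon as the total duration reaches $\Lambda n$. The resulting laws of $K$ and the board satisfy $\mathrm{KL}(Q\|P)\le C(m/n)^2$.*

*Proof.* A speaker in $K$ behaves identically in the two processes. For $i\notin K$, let $\rho(z)p(z)$ be the probability of $z$ under $P$ given $K$ and $y$, and put $p_0=\Pr[i\in S\mid K,y]$. Sum Lemma 6 over $v$ and use $\varphi_z(\emptyset)=0$. For negligible $X'$ and $X''$, we obtain

$$p(z)-1=a_z\big(p_0\,\beta(\varphi_z)+\tfrac mNX'\big),\qquad 1=p_0(1+\beta(1))+\tfrac mNX''.$$

On the other hand, $q(z)-1=a_z\beta(\varphi_z)/(1+\beta(1))$, where $|\beta(\varphi_z)|\le C$ and $\beta(1)\ge0$. Eliminating $p_0$ gives $p(z)-q(z)=a_z\frac mnX$ for a negligible function $X$ of $(K,y,z)$. Set $X=0$ when $i\in K$. Since $p(z)\ge e^{-2\epsilon}$, the relative entropy of the step is at most

$$C(m/n)^2\sum_z\rho(z)a_z^2X^2.\tag{6}$$

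Divide $[0,\Lambda n)$ into $J$ equal intervals, for a constant $J$ chosen below. Window $j$ consists of the steps that begin when the elapsed duration lies in the $j$th interval. For large $n$, it lasts at most $\vartheta n$, where $\vartheta=2\Lambda/J$. Put

$$\Xi_j=\frac1{\vartheta n}\sum_{\ell\in\text{window }j}\ \sum_z\rho(z)a_z^2\cdot cnX^2 .$$

The weights $\rho(z)a_z^2/\vartheta n$ sum to at most 1. By convexity and negligibility, $\mathbb E_Pe^{\Xi_j}\le1+C/\vartheta$.

Let $D_j<\infty$ be the relative entropy up to the end of window $j$, with $D_0=0$. The chain rule, (6) and (2) give

$$D_j-D_{j-1}\le C_1\vartheta\,(m/n)^2\,\mathbb E_Q\Xi_j\le C_1\vartheta\,(m/n)^2\big(D_j+\ln(1+C/\vartheta)\big),$$

where $C_1$ does not depend on $J$. Choose $J$ so that $C_1\vartheta\le1/2$. Then $D_j\le2D_{j-1}+C(m/n)^2$, and $J$ iterations finish the proof. ∎

### 5.3. Main results

**Theorem 1** (Indistinguishability). *Fix $r$, $\epsilon$, $\eta\in(0,1)$ and a class $\mathcal G$ as in Section 3.1. There are $c,C>0$ such that the following holds for large $n$. Let $G,H\in\mathcal G_m$ have equal $r$-view histograms, where $1\le m\le(1-\eta)n$. Consider an $\epsilon$-LDP protocol, and suppose that it has $r$ rounds or that both graphs have height at most $r$. Let $P_G$ and $P_H$ be the laws of its coins and board when the graphs are placed in $[n]$ by a uniformly random injection. Then*

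$$d_{\rm TV}(P_G,P_H)\le\min\{1-c,\ Cm/n\}.$$

*Proof.* It suffices to treat fixed coins. The two graphs have the same simulator $Q$. By Lemma 7, its relative entropy to either stopped process is at most $D=C(m/n)^2$. By Lemma 5, stopping affects each true process with probability at most $e^{-n}$. Pinsker's inequality gives the bound $Cm/n$.

For the other bound, let $E$ be an event of the stopped process with $Q(E)\ge1/2$. Apply (2) with $Z=\mathbf 1_E\ln(1/P(E))$. This gives $P(E)\ge e^{-2D}/4$ for both stopped processes. Every event or its complement has $Q$-probability at least $1/2$. So the stopped processes are at distance at most $1-e^{-2D}/4$, and undoing the stopping adds at most $2e^{-n}$. ∎

**Theorem 2** (Exact error). *Let $\mathcal G$ be a bounded-degree class as in Section 3.1, and let $f$ be a query of bounded sensitivity. For every $\epsilon>0$ and $r\ge1$,*

$$\operatorname{err}_r(f,\epsilon)=\omega_r(f).$$

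*If all graphs in $\mathcal G$ have height at most $h$, then also*

$$\operatorname{err}_\infty(f,\epsilon)=\operatorname{err}_h(f,\epsilon)=\omega_h(f).$$

*Proof.* The upper bounds follow from Lemmas 3 and 4 and Chebyshev's inequality.

For the lower bound, let $0\le\gamma<\gamma'<\omega_r(f)$, and choose $\eta$ with $(1-\eta)\gamma'>\gamma$. For infinitely many $m$ there are $G,H\in\mathcal G_m$ with equal histograms and $|f(G)-f(H)|>2\gamma'm$. Put $n=\lceil m/(1-\eta)\rceil$. For large $m$, the gap exceeds $2\gamma n$. Protocols with error $\gamma n$ and vanishing failure probability would then force $d_{\rm TV}(P_G,P_H)\to1$, contradicting Theorem 1.

Under the height assumption, the same argument with $r=h$ applies to all protocols. ∎

Vanishing failure probability is part of the statement. We do not claim the same constant at a fixed confidence such as $2/3$.

## 6. Applications

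### 6.1. SPARQL counting queries

Let $B$ be a nonempty basic graph pattern whose variables range over individuals, whose constants belong to the vocabulary, and which is connected through its variables. We regard $B$ as a graph. The query $\mathrm{COUNT}(B)$ counts its solution mappings, and $\mathrm{COUNT}^{\mathrm{DISTINCT}\,?x}(B)$ counts their distinct values on $?x$.

A variable is an *$r$-root* if its $r$-view in $B$ is all of $B$. The first query is *$r$-traversable* if some variable is an $r$-root. The second is *$r$-traversable* if $?x$ is an $r$-root.

For `DISTINCT` we take $B$ minimal, meaning that no homomorphism fixing $?x$ maps it into a proper subset of its triples. Every such query has an equivalent minimal form. The *test graph* $F$ is $B$ for `COUNT`, and two copies of $B$ glued at $?x$ for `DISTINCT`.

**Theorem 3.** *Let $f$ be one of these queries, and suppose that all subgraphs of its test graph belong to $\mathcal G$. Fix $\epsilon>0$.*

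1. *If $f$ is $r$-traversable, some $r$-round $\epsilon$-LDP protocol is unbiased and has root mean squared error $O(\sqrt n)$.*
2. *If it is not, then for large $n$ every $r$-round $\epsilon$-LDP protocol errs by $\Omega(n)$ with probability greater than $1/3$ on some graph of $\mathcal G_n$.*
3. *If $f$ is not $r$-traversable for any $r$, this lower bound holds for all fully interactive $\epsilon$-LDP protocols.*

*Proof.* A solution that maps an $r$-root to $u$ lies inside the $r$-view of $u$. So an $r$-traversable query is a linear function of $\operatorname{hist}_r$, and Lemma 4 proves part 1.

For part 2, we find a set $E_0\subseteq F$ that is contained in no $r$-view of $F$ and satisfies

$$\sum_{E\subseteq E_0}(-1)^{|E|}f(F\setminus E)\ne0.\tag{7}$$

For `COUNT`, take $E_0=B$. By inclusion–exclusion, the sum counts the homomorphisms from $B$ onto all of its triples. The identity is one of them.

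For `DISTINCT`, choose a triple $e$ outside the $r$-view of $?x$, and let $E_0=\{e_1,e_2\}$ consist of its two copies. Every path into a copy passes through $?x$, so no $r$-view contains both triples. We evaluate (7) one individual at a time.

* The individual $?x$ is an answer unless both triples are deleted, by minimality. It contributes $-1$.
* Any other individual of the first copy is an answer in $F$ exactly when it is one in $F\setminus\{e_2\}$, because the second copy folds onto the first. If it is an answer in $F\setminus E_0$, it is also one in $F\setminus\{e_1\}$. So it contributes at most 0. The second copy is symmetric.

This proves (7).

Let $G_0$ and $H_0$ be the disjoint unions of the graphs $F\setminus E$ with $|E|$ even and odd, respectively. For each individual of $F$, some triple of $E_0$ lies outside its view. Toggling that triple changes the parity and preserves the view. Hence $\operatorname{hist}_r(G_0)=\operatorname{hist}_r(H_0)$. Since $B$ is connected, $f$ is additive, and (7) gives $f(G_0)\ne f(H_0)$.

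Take $\lfloor\alpha n\rfloor$ copies of each graph. For a small constant $\alpha$, Theorem 1 gives $d_{\rm TV}<1/3$, while the answers differ by $\Omega(n)$. This proves part 2.

For part 3, take $r=|F|$. All subgraphs of $F$ have height at most $r$, so Theorem 1 applies to every protocol. ∎

**Example 6.1.** The coworker pattern of [1, Example 4.1], with its filter treated as an attribute, is

$$\{(?x,\texttt{employs},?p_1),\ (?x,\texttt{employs},?p_2),\ (?p_2,\texttt{livesIn},?c),\ (?c,\texttt{robberies},\texttt{high})\}.$$

Suppose that people hold `livesIn`, and that the bounds allow two employers per person and two employees per company. The table gives the least number of rounds that achieves sublinear error.

| Holder of `employs` | `COUNT` | `COUNT DISTINCT` $?p_1$ |
|---|---|---|
| Company | 3 | impossible |
| Employee | impossible | impossible |
| Both | 2 | 4 |

### 6.2. Explicit constants

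**Example 6.2** (Distinct employers). Each person has at most one employer and holds that triple. Each company has at most $\Delta$ employees and holds nothing. Let $f$ count the companies that employ someone.

The height is 1, and the histogram records only the number $k$ of employees. Given $k$, the answer ranges from $\lceil k/\Delta\rceil$ to $\min(k,n-k)$. The range is asymptotically widest at $k=n/2$. Hence, for every $\epsilon$,

$$\operatorname{err}_\infty(f,\epsilon)=\tfrac14\big(1-\tfrac1\Delta\big).$$

An optimal protocol asks people only whether they are employed.

**Example 6.3** (Maximum cut). Let $f$ be the size of a maximum cut in undirected graphs of degree at most $d$. Suppose that $d-1$ is a prime congruent to 1 modulo 4. There are $d$-regular graphs $X$ of arbitrarily large girth whose least eigenvalue is at least $-2\sqrt{d-1}$ [11].

Two disjoint copies of $X$, with $n$ vertices in total, have maximum cut at most $n(d+2\sqrt{d-1})/4$. The bipartite double cover of $X$ has maximum cut $nd/2$. The two graphs have the same $r$-views once the girth exceeds $2r$. Therefore, for all $r$ and $\epsilon$,

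$$\frac{d-2\sqrt{d-1}}8\le\operatorname{err}_r(f,\epsilon)\le\frac d8 .$$

The upper bound comes from answering three quarters of the number of edges. For large $d$, no constant number of rounds does substantially better.

## 7. Related Work

### 7.1. SPARQL and joins

The dp-schema and its multiplicity bounds are due to [1], which adapts elastic sensitivity [12] to a trusted SPARQL endpoint. Dong and Yi [13] give nearly instance-optimal mechanisms for full conjunctive queries, also with a trusted curator. Evaluating SPARQL by following links was proposed by Hartig, Bizer and Freytag [14], for reasons unrelated to privacy.

### 7.2. Local privacy in graphs

Imola, Murakami and Chaudhuri [7] showed that a second round helps in counting triangles. Eden, Liu, Raskhodnikova and Smith [8] proved lower bounds for that problem with and without interaction. Hu, Wang and Dong [15] count acyclic patterns by propagating noisy partial counts and marking vertices at random, following color coding [16]. Chen and Peng [17] give constant-round protocols for every fixed pattern. Lemma 4 uses these ideas of propagation and coloring, and our main contribution is its converse. Raskhodnikova, Smith, Wagaman and Zavyalov [18] determine the one-round error of subgraph counting on general graphs under the stronger notion of local node privacy.

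For tabular data, Chen, Ghazi, Kumar and Manurangsi [19] proved a linear lower bound for counting distinct elements without interaction. Example 6.2 allows full interaction and identifies the constant.

### 7.3. Characterizations of the local model

Kasiviswanathan et al. [2] showed that local learning is polynomially equivalent to learning from statistical queries. That result concerns independent records. In general, full interaction can be exponentially stronger than sequential interaction [20].

Theorem 2 is a characterization for linked records. Its non-private side is the neighborhood sampling that underlies property testing in bounded-degree graphs [21], in the variant where only outgoing links can be followed [22]. Bounds for estimating a bounded-sensitivity query by such sampling therefore transfer to local privacy, and conversely.

## 8. Conclusions

On bounded-degree RDF graphs, and up to $o(n)$ error on queries of bounded sensitivity, a round of local differential privacy is worth exactly one level of link traversal. Under a non-recursive schema, further interaction adds nothing once the traversal has ended. Without a curator, the choice of who holds each predicate thus determines which queries can be answered.

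Several questions remain. Our constants grow quickly with $r$ and $\Delta$. The post-processing in Lemma 3 need not be efficient, although for the traversable queries of Theorem 3 it is a fixed linear map. We have not treated approximate differential privacy, and we have not determined $\operatorname{err}_\infty$ for classes of unbounded height. Finally, very popular individuals can be detected from the many links that point to them, so a characterization that includes them will need more than views.
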